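# How Much Regret Can More Even Demands Create for an Influence Provider?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A billboard host has a plan that serves its advertisers with zero regret. The demands then become more even, in the sense of majorization, and their total does not grow. Can the host still serve them? We show that overlap between billboards can make this impossible, and we bound the damage for every monotone submodular influence function shared by all advertisers. Given the old plan, a deterministic polynomial-time algorithm delivers 87% of every new demand, less the influence of one billboard. No method can guarantee 87.9%, even with three advertisers and arbitrarily small billboards. Standard rounding gives only $1-1/e$. We also divide the advertisers into two groups, either of which can be served in full up to one billboard. Consequently, if only satisfied advertisers pay and each new demand leaves a margin of one billboard, the worst-case regret tends to exactly half of the payments as billboards become small.

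**KEYWORDS:** Outdoor Advertising, Regret, Majorization, Submodular Allocation

## 1 INTRODUCTION

In the MROAM problem of Zhang et al. [12], a host divides its billboards among advertisers and incurs regret whenever it misses or exceeds a demand. Their experiments ask whether, at a fixed total demand, the host is better off with a few large advertisers or with many smaller ones.

**Our Observation.** Smaller and more even demands look easier to serve. Without overlap they are never harder, up to the size of one billboard. With overlap, however, a billboard taken from a large advertiser may reach people whom its new owner already reaches, so the transfer leaks influence.

**Our Problem.** We ask how much can leak. The host has a plan for the old demands, and the new demands arise by moving demand from larger advertisers to smaller or new ones, any number of times. What can the host still promise?

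**Example 1.** *A city has 12 avenues and 12 streets, each with one billboard. For every avenue and street, one trip passes both billboards. Each avenue also has 12 trips that pass only its own billboard. Demands of 288 and 144 are met exactly by giving the avenues to $a_1$ and the streets to $a_2$. Now let both advertisers demand 216, so that the total is unchanged. Table 1 shows two attempts, and Section 4 shows that no plan satisfies both advertisers.*

**Table 1: Serving the demands (216, 216)**

| Billboards of $a_1$ | Billboards of $a_2$ | Influences |
|---|---|---|
| 9 avenues | 3 avenues, all streets | 216, 180 |
| 8 avenues | 4 avenues, all streets | 192, 192 |

**Limits.** In Example 1, a single transfer leaves some advertiser at least one ninth short. Repeated transfers might be expected to compound this loss. A three-advertiser instance does raise it, to more than 12.1%.

**Our Solutions.** We show that the loss never exceeds 13% plus one billboard, however many advertisers and transfers there are. We route surpluses to deficits so that each receiving advertiser shares at most two of her donors with others. We then bound the leak of each transfer by a potential function.

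**General Applicability.** The guarantees use only that the advertisers share one monotone submodular function. For instance, any allocation among $n$ agents with such a valuation and total value $W$ can be turned into one that gives every agent $0.87\,W/n$, less the value of the largest item.

**Main Contributions.** *First*, we show that evening out demands can create regret, and that no guarantee of 87.9% is possible (Section 4). *Second*, we give a deterministic re-planning algorithm (Section 5). *Third*, we prove that it can serve either half of a two-way split in full, or serve everyone to 87%, in both cases up to one billboard (Sections 6.1 and 6.2). *Finally*, for small billboards and a one-billboard margin, we determine the worst-case regret exactly under all-or-nothing payments, and within a factor of two under every other penalty ratio (Section 6.3).

## 2 RELATED WORK

### 2.1 Regret in Advertising

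Aslay et al. [3] studied a host's regret in social advertising. Zhang et al. [12] formulated the billboard version, proved it inapproximable, and examined the effect of advertiser size experimentally. Later work adds features such as tags [2]. These papers optimize for one list of demands. We compare different lists on the same billboards.

### 2.2 Equalizing under a Shared Function

For identical matroid rank valuations, equity up to one item costs no welfare [5], a result that builds on [4]. For graphs, Alon et al. [1] and Bollobás and Scott [7] turn large cuts into partitions in which every class spans few edges. Boehmer [6] approximates the max-min allocation under identical submodular valuations. His benchmark is the best minimum value, while ours is a given and possibly very uneven plan.

The best earlier bound that we know for our question follows from standard tools. Write the new demands as a doubly substochastic image of the old ones [11], and assign the billboards independently according to that matrix. Each advertiser then receives $1-1/e$ of her demand in expectation [8], and rounding costs one billboard [10]. We replace $0.632$ by $0.87$, which is within $0.009$ of the best possible constant.

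Two of our ingredients are known. The pairing in Section 5.2 is the northwest-corner rule for transportation problems. Lemma 5.1 applies the quota argument for weighted picking sequences [9] to marginal influences.

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

**Influence.** The billboards form a set $\mathcal U$. The influence function $I$ is monotone and submodular, with $I(\emptyset)=0$. The main example is *coverage*, where $I(S)$ counts the trajectories that meet a billboard of $S$. Let $\mu=\max_{o\in\mathcal U}I(\{o\})$. A *plan* is a list of disjoint subsets of $\mathcal U$, called bundles.

**Regret.** Advertiser $j$ has a demand $d_j>0$ and a payment $L_j$. For a penalty ratio $\gamma\in[0,1]$, the regret defined in [12] is

$$R(S_j)=\begin{cases}L_j\,(1-\gamma I(S_j)/d_j)&\text{if }I(S_j)<d_j,\\ L_j\,(I(S_j)-d_j)/d_j&\text{otherwise.}\end{cases}$$

The regret of a plan is the sum over the advertisers.

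### 3.2 Problem Definition

We write $d\prec_w b$ if, for every $k$, the $k$ largest entries of $d$ sum to at most the $k$ largest entries of $b$. The shorter list is padded with zeros. This is weak majorization. It covers every sequence of demand reductions, splits of one advertiser into several, and equalizing transfers [11].

**Definition 3.1.** *(Re-planning.) Given a plan $B_1,\dots,B_n$ with $I(B_i)\ge b_i\ge0$ and new demands $d\prec_w b$, find a plan $S$ for $d$. Let $c^*$ be the supremum of the constants $c$ such that every instance has a plan with $I(S_j)\ge c\,d_j-\mu$ for all $j$.*

**Discussion.** Some additive term is unavoidable, because one billboard cannot be shared. By adding empty bundles or dropping those with the smallest $b_i$, we may assume that both lists have length $n$. We sort them so that $b_1\ge\dots\ge b_n$ and $d_1\ge\dots\ge d_n>0$.

## 4 LIMITS OF RE-PLANNING

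**Theorem 1.** *After rescaling influence, there are coverage instances with arbitrarily small $\mu$ and the following properties.*

*(a) Some plan has influences $(2,1)$, but every plan for two advertisers gives one of them at most $4/3$. If both have demand and payment $D\in(4/3,3/2]$, every plan has regret at least $(1-\gamma)D+\gamma(\frac32D-2)$.*

*(b) Some plan has influences $(2,2,1)$, but every plan for three advertisers gives one of them at most $2(\sqrt3-1)$.*

*Since $(\frac53,\frac53,\frac53)\prec_w(2,2,1)$, it follows that $c^*\le\frac65(\sqrt3-1)<0.879$.*

We build the instances from groups $G_1,G_2,G_3$ of $N$ billboards each. Let $x,y,z$ be the fractions of these groups that lie in a set $S$.

1. For (a), use only $G_1$ and $G_2$. Create one trajectory for each pair in $G_1\times G_2$, and $N$ private trajectories for each billboard of $G_1$. In units of $N^2$, we have $I(S)=2x+(1-x)y$.
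2. For (b), create $N$ trajectories for each pair in $G_1\times G_2$, and one for each triple in $G_1\times G_2\times G_3$. In units of $N^3$, we have $I(S)=2-(1-x)(1-y)(2-z)$.

In both cases $\mu=2/N$, and the groups themselves form the stated plan.

*Proof.* Influence is monotone, so to bound it we may assume that all billboards are assigned.

**Two advertisers.** Let the first advertiser hold fractions $(x,y)$, where $x\ge1/2$ without loss of generality. The two influences satisfy

$$I_2\le2-x,\qquad I_1+I_2=2+(1-x)y+x(1-y)\le2+x.$$

Hence $\min(I_1,I_2)\le\min(2-x,\,1+x/2)\le4/3$, so someone is unsatisfied. Moreover,

$$\min(I_1,D)+\min(I_2,D)\le\min(2+x,\,D+2-x)\le2+D/2.$$

The total shortfall is therefore at least $\frac32D-2$. An unsatisfied advertiser contributes regret $(1-\gamma)D$ plus $\gamma$ times her shortfall, which proves (a).

**Three advertisers.** Put $q=2-\sqrt3$, so that $q^2=4q-1$ and $(1-q)^2=2q$. Suppose that all three influences exceed $2-2q$. Since $(1+z)(1-z/2)\ge1$ on $[0,1]$, the fractions held by advertiser $k$ satisfy

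$$(1-x_k)(1-y_k)<q(1+z_k).\tag{1}$$

Summing over $k$ gives $1+\sum_kx_ky_k<4q$, that is, $\sum_kx_ky_k<q^2$.

By the symmetry between $G_1$ and $G_2$, we may assume that $x_k\ge y_k$ for $k=1,2$. Summing (1) over these two advertisers, with $x_1+x_2\le1$ and $z_1+z_2\le1$, gives

$$y_1(1-x_1)+y_2(1-x_2)>1-3q=q(1-q).$$

For $k=1,2$, inequality (1) also gives $(1-x_k)^2<2q$. Thus $x_k>q$, and so $x_k\ge\frac{q}{1-q}(1-x_k)$. It follows that $x_1y_1+x_2y_2>q^2$, a contradiction. □

## 5 A TRANSFER FRAMEWORK

We first show how to divide one bundle (Section 5.1), and then decide who receives a share of which bundle (Section 5.2).

### 5.1 Splitting One Bundle

**Lemma 5.1.** *Let $I(B)\ge b$. Suppose that parties $p=1,\dots,r$ hold sets $Z_p$ disjoint from $B$ and have shares $x_p\ge0$ with $\sum_px_p\le1$. Designate one party as the leader. With $O(r|B|)$ evaluations of $I$, we can find disjoint sets $A_p\subseteq B$ such that*

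$$I(Z_p\cup A_p)\ge(1-x_p)I(Z_p)+x_pb-\mu,$$

*where the term $-\mu$ is absent for the leader.*

*Proof.* Write $B=\{o_1,\dots,o_m\}$. Let $g_p(o_l)\in[0,\mu]$ be the marginal influence of $o_l$ over $Z_p\cup\{o_1,\dots,o_{l-1}\}$, and extend $g_p$ additively. Then $g_p(B)\ge b-I(Z_p)$. Submodularity gives $I(Z_p\cup A)\ge I(Z_p)+g_p(A)$ for all $A\subseteq B$.

The parties pick billboards in turns. For each $l\le m$, we require that the leader has made $\lceil x_pl\rceil$ picks by turn $l$, and that every other party has made $\lfloor x_pl\rfloor$. These quotas sum to an integer below $l+1$, so scheduling the picks in order of deadline meets all of them.

At her turn, party $p$ takes a remaining billboard of largest weight $g_p$. At turn $l$ this weight is at least $g^{(l)}$, her $l$-th largest weight. Let $N_p(l)$ be her number of picks by turn $l$, and put $g^{(m+1)}=0$. Summation by parts gives

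$$g_p(A_p)\ge\sum_{l=1}^mN_p(l)\,(g^{(l)}-g^{(l+1)})\ge x_pg_p(B)-g^{(1)},$$

because $N_p(l)\ge x_pl-1$. For the leader, $N_p(l)\ge x_pl$, so the last term disappears. □

### 5.2 Pairing Surpluses with Deficits

Call $i$ a *donor* if her surplus $s_i=b_i-d_i$ is positive. Call $j$ a *receiver* if her deficit $d_j-b_j$ is positive. Lay out the surpluses, in index order, as consecutive intervals starting at $0$. Do the same with the deficits.

If the intervals of donor $i$ and receiver $j$ overlap in length $\delta_{ij}>0$, we call the overlap a *piece* of mass $\delta_{ij}$. The piece is *whole* if $\delta_{ij}=s_i$, and *partial* otherwise. The pieces have three properties.

1. Since $d\prec_w b$, the interval of receiver $j$ is covered by donors $i<j$. Hence $\sum_i\delta_{ij}=d_j-b_j$, and every piece has $d_i\ge d_j$.
2. A receiver has at most two partial pieces, one at each end of her interval.
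3. A receiver is the lowest-indexed receiver of all her donors except possibly one, whose interval straddles her left endpoint.

Algorithm 1 lets each donor keep enough for a fraction $\theta$ of her demand. It distributes the rest in proportion to the pieces.

**Algorithm 1: Rebalance($\theta$), for $\theta\in[0,1]$**

> 1.1 Set $S_j\leftarrow B_j$ for all $j$, and compute the pieces.
>
> 1.2 Order the donors that have pieces: first those with a whole piece, then the others by nondecreasing $s_i/d_i$.
>
> 1.3 **foreach** donor $i$ in this order **do**
>
> 1.4 &emsp; Let $i$ hold $\emptyset$, with share $\theta d_i/b_i$.
>
> 1.5 &emsp; Let each receiver $j$ of $i$ hold $S_j$, with share $x_{ij}=\frac{\delta_{ij}}{s_i}\left(1-\frac{\theta d_i}{b_i}\right)$.
>
> 1.6 &emsp; Split $B_i$ by Lemma 5.1, with the lowest-indexed receiver as leader.
>
> 1.7 &emsp; Set $S_i\leftarrow A_i$, and $S_j\leftarrow S_j\cup A_j$ for each of these receivers.
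>
> 1.8 **return** $S$

The algorithm is deterministic and evaluates $I$ a total of $O(n|\mathcal U|)$ times. Define the *level* $z$ of receiver $j$ to start at $b_j$ and to change at each of her pieces by

$$z\leftarrow z+x_{ij}(b_i-z).\tag{2}$$

**Lemma 5.2.** *Every non-receiver $i$ obtains influence at least $\theta d_i-\mu$. Every receiver obtains at least her final level minus $\mu$.*

*Proof.* A non-receiver either keeps her bundle or is covered directly by Lemma 5.1. For a receiver, apply Lemma 5.1 to her pieces in order. By Property 3 she loses $\mu$ at most once, and later steps multiply this loss by factors $1-x_{ij}\le1$. □

## 6 THEORETICAL ANALYSIS

### 6.1 Serving One Group in Full

**Theorem 2.** *In every re-planning instance, the old plan gives each non-receiver $i$ influence at least $d_i$, and Rebalance$(0)$ gives each receiver $j$ influence at least $d_j-\mu$.*

*Proof.* The first claim holds by definition. For the second, Property 1 gives $b_i\ge d_j+s_i$ for every donor of $j$. While $z\le d_j$, step (2) therefore raises $z$ by at least $x_{ij}s_i=\delta_{ij}$. Once $z\ge d_j$, it stays so. The masses sum to $d_j-b_j$, so the final level is at least $d_j$. Now apply Lemma 5.2. □

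### 6.2 Serving Everyone

Put $\theta=0.87$ and $\kappa=1-\theta=0.13$. Fix a receiver $j$, and rescale influence so that $d_j=1$. Her *gap* is $1-z$. Each of her donors has $b_i>d_i\ge1$, so once the gap is at most $\kappa$, it stays so.

We say that the receiver *fails* if her gap always exceeds $\kappa$. In that case every piece lowers the gap. By Line 1.2, her whole pieces come first.

Assuming failure, we bound the total mass of her partial pieces from below and from above, and show that the two bounds conflict. The lower bound uses the nonincreasing potential

$$H(w)=\max\{0,\ell_1(w),\ell_2(w)\},\qquad\ell_1(w)=0.415\,(0.33-w),\qquad\ell_2(w)=0.201-0.7w.$$

**Lemma 6.1.** *If the receiver fails and $w$ is her gap after the whole pieces, then her partial pieces have total mass at least $w-H(w)$.*

*Proof.* If a piece of mass $\delta$ lowers the gap by $\Delta$, call $\delta-\Delta$ its *leak*. All the masses sum to the initial gap, so the partial mass equals $w$ minus the total leak of the whole pieces. We show by induction that after each whole piece, the leak so far is at most $H$ of the current gap. Initially this holds because $H\ge0$.

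Consider a whole piece from a donor with surplus $s$ and demand $d\ge1$. Let $z$ and $w=1-z$ be the level and gap *after* it. We must prove

$$s-\Delta+H(w+\Delta)\le H(w).\tag{3}$$

This is clear if $\Delta\ge s$, so assume $\Delta<s$.

The share is $x=(s+\kappa d)/(s+d)$, and (2) gives $\Delta=\frac{x}{1-x}(s+d-z)$. Hence

$$\theta\Delta=s+\kappa d+\kappa(s-z)+s(s-z)/d.$$

If $s\ge z$, this would give $\Delta\ge s$. So $s<z$, and the right side increases with $d$. Its value at $d=1$ gives

$$\theta\Delta\ge(s+\kappa)(s+w).$$

For $\lambda\ge0$, put $a=\theta/(1+\lambda)$ and define

$$h_\lambda(w)=\sup_{s\ge0}\left[s-\frac{(s+\kappa)(s+w)}{a}\right]\le\frac{(a-\kappa-w)^2-4\kappa w}{4a}.\tag{4}$$

Each $h_\lambda$ is convex and nonincreasing, being a supremum of decreasing affine functions of $w$. The left side of (3) is at most

$$\max\{h_0(w),\ \ell_1(w)+h_{0.415}(w),\ \ell_2(w)+h_{0.7}(w)\}.$$

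Table 2 lists bounds obtained from (4).

**Table 2: Values used in Lemma 6.1**

| $w$ | $h_0$ | $h_{0.415}$ | $h_{0.7}$ | $\ell_1$ | $\ell_2$ |
|---|---|---|---|---|---|
| 0.13 | $\le0.0875$ | $\le0.024$ | $\le0$ | 0.083 | 0.11 |
| 0.20 | $\le0.05391$ | $\le0$ | $\le0$ | 0.05395 | 0.061 |
| 0.33 | $\le0$ | $\le0$ | $\le0$ | 0 | $-0.03$ |

Convexity and monotonicity now bound each of the three terms by $H(w)$ for $w\ge0.13$:

- The first is at most $\ell_2$ on $[0.13,0.2]$, at most $\ell_1$ on $[0.2,0.33]$, and at most $0$ beyond.
- The second is at most $\ell_2$ on $[0.13,0.2]$, and at most $\ell_1$ beyond.
- The third is at most $\ell_2$ throughout.

This proves (3). □

For the upper bound, define for $u>0$

$$\eta(u,w)=\frac{(u+\kappa)(u+w)}{u(1+u)},\qquad M(u,w)=\frac{2u(1+u)}{u+\kappa}\left(1-\sqrt{\frac{u+\kappa}{u+w}}\right).$$

**Lemma 6.2.** *If the receiver fails and $w$ is her gap after the whole pieces, then her partial pieces have total mass less than $M(u,w)$ for some $u>0$.*

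*Proof.* Consider a piece of mass $\delta$ from donor $i$, applied at level $z$, and put $u=s_i/d_i$. Its share is $\frac{\delta}{s_i}\cdot\frac{u+\kappa}{1+u}$. Since $d_i\ge1$ and $z\ge0$, we have $b_i-z\ge d_i(u+1-z)$. The piece therefore lowers the gap by at least $\delta\,\eta(u,1-z)$.

Adding pieces of mass zero if necessary, assume that there are exactly two partial pieces. Let their masses be $\delta_1,\delta_2$. By Line 1.2 their parameters satisfy $u_1\le u_2$. If the successive gaps are $w\ge w'\ge w''>\kappa$, then

$$\delta_1+\delta_2\le\frac{w-w'}{\eta(u_1,w)}+\frac{w'-w''}{\eta(u_2,w')}.$$

We can replace $u_1$ and $u_2$ by a common value $u$ without decreasing the right side. If $\eta(u_2,w)\le\eta(u_1,w)$, take $u=u_2$. Otherwise take $u=u_1$. This is valid because $\eta(u_1,\cdot)/\eta(u_2,\cdot)$ is nondecreasing, so $\eta(u_1,w')<\eta(u_2,w')$. We obtain

$$\delta_1+\delta_2\le\frac{u(1+u)}{u+\kappa}\left(2-\frac{u+w'}{u+w}-\frac{u+w''}{u+w'}\right)<M(u,w),$$

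where the last step uses the AM–GM inequality and $w''>\kappa$. □

**Lemma 6.3.** *For all $u>0$ and $w\ge\kappa$, we have $M(u,w)\le w-H(w)$.*

*Proof.* We treat the three terms of $H$ in two steps.

**Step 1: $M\le w$.** Put

$$y=\sqrt{\frac{u+\kappa}{u+w}}\in(0,1],\qquad\sigma=\frac{u+\kappa}{1+u}\in(\kappa,1).$$

Then $M=2u(1-y)/\sigma$ and $w=(u+\kappa)/y^2-u$. Also $(u+\kappa)/u=\theta\sigma/(\sigma-\kappa)$. So the claim is equivalent to

$$y^2(2+\sigma-2y)(\sigma-\kappa)\le\theta\sigma^2.$$

By AM–GM, $y^2(2+\sigma-2y)\le(2+\sigma)^3/27$. Expansion gives

$$27\theta\sigma^2-(2+\sigma)^3(\sigma-\kappa)=(1-\sigma)(\sigma^3+6.87\sigma^2-5.4\sigma+1.04).$$

Since $\sigma(\sigma-0.4)^2\ge0$, the last factor is at least $7.67\sigma^2-5.56\sigma+1.04$. This quadratic has negative discriminant, which completes Step 1.

**Step 2: $M\le w-\ell_1$ and $M\le w-\ell_2$.** For $w\ge0.33$ these follow from Step 1. So write $w=\kappa+\xi$ with $\xi\in[0,0.2]$, and put $\bar w=(w+\sqrt{\kappa w})/2$. By Cauchy–Schwarz,

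$$2(1-y)=\frac{2\xi}{u+w+\sqrt{(u+\kappa)(u+w)}}\le\frac{\xi}{u+\bar w}.$$

Thus $M\le\xi/\eta(u,\bar w)$. Apply Cauchy–Schwarz again, to $u+\kappa=\kappa(1+u)+\theta u$ and $u+\bar w=(1-\bar w)u+\bar w(1+u)$. This gives

$$\eta(u,\bar w)\ge\left(\sqrt{\kappa(1-\bar w)}+\sqrt{\theta\bar w}\right)^2=0.13+0.74\,\bar w+2\sqrt{0.1131\,\bar w(1-\bar w)}.$$

The right side is increasing and concave for $\bar w\le1/2$, and $\bar w$ is concave in $\xi$. Hence the right side is concave in $\xi$. It equals $0.4524$ at $\xi=0$ and exceeds $0.626$ at $\xi=0.2$. Therefore

$$M\le\frac{\xi}{0.452+0.87\xi}.$$

Finally, $w-\ell_1=0.047+1.415\xi$ and $w-\ell_2=0.02+1.7\xi$. We have

$$(0.047+1.415\xi)(0.452+0.87\xi)-\xi=1.23105\xi^2-0.31953\xi+0.021244,$$

$$(0.02+1.7\xi)(0.452+0.87\xi)-\xi=1.479\xi^2-0.2142\xi+0.00904.$$

Both quadratics have negative discriminant, so both are positive. □

These lemmas yield the main guarantee.

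**Theorem 3.** *In every re-planning instance, Rebalance$(0.87)$ returns a plan with $I(S_j)\ge0.87\,d_j-\mu$ for all $j$. Consequently,*

$$0.87\le c^*\le\tfrac65(\sqrt3-1)<0.879.$$

*Proof.* If a receiver failed, Lemmas 6.1 and 6.2 would give $w-H(w)<M(u,w)$, contradicting Lemma 6.3. So every receiver ends at level at least $0.87\,d_j$, and Lemma 5.2 gives the guarantee. The upper bound is Theorem 1. □

**Two advertisers.** For $n=2$ the best constant is exactly $8/9$. The upper bound is Theorem 1(a), with demands $(\frac32,\frac32)$. For the lower bound, rescale so that $b=(1,\beta)$. Apply Lemma 5.1 to $B_1$ with shares $\frac89d_1$ and $1-\frac89d_1$, where the second advertiser holds $B_2$ and leads. She receives at least $1-\frac89d_1(1-\beta)$. This is at least $\frac89d_2$, because

$$d_2+d_1(1-\beta)\le(d_1+d_2)(1-\beta/2)\le(1+\beta)(1-\beta/2)\le9/8.$$

### 6.3 Consequences for Regret

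**Theorem 4.** *Consider a re-planning instance with arbitrary payments and penalty ratio. Let $\Lambda=\sum_jL_j$, and suppose that $\varepsilon=\mu/\min_jd_j\le1$.*

*(a) We can compute in polynomial time a plan with $R(S_j)\le(1-0.87\gamma+\varepsilon)L_j$ for every $j$.*

*(b) If also $(d_1+\mu,\dots,d_n+\mu)\prec_w b$, we can compute in polynomial time a plan of regret at most $\frac{1+\varepsilon}2\Lambda$.*

*(c) There are coverage instances that satisfy the condition in (b), with $\varepsilon\to0$, in which every plan has regret at least $\left(\frac12-\frac5{12}\gamma-O(\varepsilon)\right)\Lambda$.*

*Proof.* A bundle of influence at least $d_j$ can be trimmed, one billboard at a time, until its influence lies in $[d_j,d_j+\mu]$. Its regret is then at most $\varepsilon L_j$.

For (a), apply Theorem 3 and trim the bundles that meet their demands. Every other advertiser has regret at most $(1-\gamma(0.87-\varepsilon))L_j$.

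For (b), apply Theorem 2 to the demands $d_j+\mu$. Serve whichever group holds at least half of the payments, trim its bundles, and give the other group nothing.

For (c), use Theorem 1(a) with $D=3/2-\mu$, and let $N\to\infty$. □

Under the margin in (b), and as $\varepsilon\to0$, the worst-case regret per unit of payment thus lies between $\frac12-\frac5{12}\gamma$ and $\min\{\frac12,\,1-0.87\gamma\}$. The bounds coincide at $\gamma=0$, and they are within a factor of two for every $\gamma$. At $\gamma=0.5$, the default in [12], evening out two demands can turn zero regret into a regret of 29% of all payments.

## 7 CONCLUSION

More even demands can be harder to serve, but under a shared monotone submodular influence function the loss does not grow with the number of advertisers. Apart from one billboard per advertiser, the worst-case loss lies between 12.1% and 13% of each demand. Under all-or-nothing payments, with small billboards and a one-billboard margin, the worst-case regret is exactly one half of the payments. We have not determined the exact value of $c^*$, or the exact worst-case regret for $\gamma>0$.
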